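# Above the Kantorovich Ratio, the Dini Trust Region Subproblem of LC¹ Optimization Needs Exponentially Many Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The trust region algorithms of Sun, de Sampaio and Yuan and of Zhou and Xu build their model from the second order Dini upper directional derivative. They ask for a step that achieves a fraction $\beta_0$ of the optimal model decrease. We determine how many evaluations of $f$, $\nabla f$ and this derivative a randomized algorithm needs to find such a step. The worst case is taken over all radii and all strongly convex functions of $n\ge2$ variables with Lipschitz gradient and condition number $\kappa>1$. Put $\beta^*=4\kappa/(\kappa+1)^2$. For $\beta_0\le\beta^*$, the Cauchy step and one evaluation suffice. For $\beta^*<\beta_0<1$, the number is $R^{\Theta(n)}$ up to constant factors, where $R=\beta_0(1-\beta^*)/(\beta^*(1-\beta_0))$ and the constants depend only on $\kappa$. For each fixed radius as well, every fraction above the worst-case fraction of the Cauchy step needs exponentially many evaluations.

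## 1. Introduction

We are concerned with the problem

$$(P)\qquad \min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is an LC¹ function, that is, a function with a locally Lipschitz gradient.

Sun, de Sampaio and Yuan [9] gave a trust region algorithm for (P) in which the second order Dini upper directional derivative replaces the Hessian form. Zhou and Xu [11] studied the global convergence of a nonmonotone version, Algorithm NTR. In both, the step has to achieve a prescribed fraction $\beta_0\in(0,1]$ of the optimal model decrease.

For a quadratic model this is a mild requirement. Moré and Sorensen [5] reach every $\beta_0<1$. Yuan [10] showed that truncated conjugate gradients reach $1/2$ on strictly convex models. Carmon and Duchi [2] gave upper and lower bounds on the number of matrix–vector products. On a positive definite model of condition number $\kappa$ with inactive constraint, the inequality of Kantorovich [4] shows that the Cauchy step already reaches

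$$\beta^*=\frac{4\kappa}{(\kappa+1)^2}.\tag{1.2}$$

We know of no earlier lower bound for the Dini model. The closest result for LC¹ functions is due to Guan and So [3]. They show that deterministic algorithms need more than $n-3$ oracle calls to find approximate second order stationary points of nonconvex functions, which is a different task.

This paper determines how large $\beta_0$ can be taken when $f$ is strongly convex with Lipschitz gradient. For each radius, we show that the Cauchy step has the same worst-case fraction on Dini models as on quadratic ones. We then prove that any larger fraction costs exponentially many evaluations, even with randomization. Over all radii the threshold is exactly (1.2), and above it we obtain matching exponents, up to factors depending on $\kappa$. For example, with $\beta_0=1/2$ one step of Algorithm NTR needs at most one evaluation if $\kappa\le3+2\sqrt2$. For larger $\kappa$ it needs exponentially many in the worst case.

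Hiding a random direction by concentration of measure is an idea from Singer and Vondrák [8] and Risteski and Li [7], where errors in the oracle do the hiding. Hiding a small well is classical, see [6]. Here the oracle is exact and $f$ is strongly convex. The main new ingredient is the construction in Lemmas 4.3 and 4.4. It makes the Dini derivative constant on almost the whole unit sphere, and leaves it almost as small in the hidden direction as for the worst quadratic.

## 2. Subproblem, Assumptions and Algorithm

The second order Dini upper directional derivative is

$$f''_D(x;d)=\limsup_{t\downarrow0}\frac{\langle\nabla f(x+td)-\nabla f(x),d\rangle}{t}.$$

At an iterate $x_k$ with $\nabla f(x_k)\ne0$, the subproblem of [9, 11] is

$$(SP)\qquad\min_{\|d\|\le\Delta_k}\Phi_k(d)=f(x_k)+\langle\nabla f(x_k),d\rangle+\tfrac12f''_D(x_k;d).\tag{2.1}$$

If $d_k^*$ is an exact solution, the task is to find $d_k$ with $\|d_k\|\le\Delta_k$ and

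$$f(x_k)-\Phi_k(d_k)\ge\beta_0\,[f(x_k)-\Phi_k(d_k^*)].\tag{2.2}$$

Let $n\ge2$ and $0<c_1<c_2$. We work under two assumptions.

**B1.** The function $f$ belongs to the class $\mathcal F$ of differentiable functions for which $f-\frac{c_1}2\|\cdot\|^2$ is convex and $\nabla f$ is $c_2$-Lipschitz.

**B2.** An algorithm is given $c_1,c_2,\beta_0,x_k,\Delta_k$ and $\nabla f(x_k)$. One *evaluation* at a pair $(x,d)$ returns $f(x)$, $\nabla f(x)$ and $f''_D(x;d)$ exactly. The pairs may be chosen adaptively and at random, and all other computation is free.

Under B1 we have $c_1\|d\|^2\le f''_D(x;d)\le c_2\|d\|^2$ for all $x,d$, and the level sets of $f$ are bounded. So assumptions A1 and A2 of [11] hold, and our lower bounds apply to the larger class that they define.

Put

$$N=n-1,\quad\kappa=\frac{c_2}{c_1},\quad m=\frac{c_1+c_2}2,\quad r=\frac{c_2-c_1}2,\quad\rho=\frac rm,$$

so that $\beta^*=1-\rho^2$. We use the standard fact that $f\in\mathcal F$ if and only if $x\mapsto\nabla f(x)-mx$ is $r$-Lipschitz. Equivalently, $\nabla f$ is Lipschitz and $c_1I\preceq\nabla^2f\preceq c_2I$ almost everywhere.

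Let $g=\nabla f(x_k)$ and replace $f(x)$ by $f(x_k+\|g\|x)/\|g\|^2$. We may then assume that $x_k=0$, that $\nabla f(0)=-e$ for a unit vector $e$, and that the radius is $\Delta=\Delta_k/\|g\|$. Write

$$q(d)=f''_D(0;d),\qquad \mathrm{Dec}(d)=\langle e,d\rangle-\tfrac12q(d),\qquad\mathrm{Dec}^*=\max_{\|d\|\le\Delta}\mathrm{Dec}(d).$$

The function $q$ is continuous and positively homogeneous of degree two. Condition (2.2) becomes $\mathrm{Dec}(d)\ge\beta_0\mathrm{Dec}^*$.

Let $T_n(\beta_0,\Delta)$ be the least number of evaluations with which some algorithm finds such a step with probability at least $2/3$ for every $f\in\mathcal F$ with $\nabla f(0)=-e$. Put $T_n(\beta_0)=\sup_{\Delta>0}T_n(\beta_0,\Delta)$. For $\beta^*\le\beta_0<1$, put

$$R=\frac{\beta_0(1-\beta^*)}{\beta^*(1-\beta_0)}\ge1,\qquad\sigma=\sqrt{1-\beta_0}.$$

To describe the threshold for a fixed radius, let

$$D(a,b)=\max_{0\le t\le\Delta}\Big(at-\frac{bt^2}2\Big),\qquad\Lambda(\gamma)=c_1+(c_2-c_1)\cos^2\gamma=m+r\cos2\gamma,$$

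$$\beta_\Delta=\inf\left\{\frac{D(1,\Lambda(\gamma))}{D(\cos\theta,\Lambda(\gamma+\theta))}:\ 0<\gamma<\frac\pi2,\ \ 0\le\theta\le\frac\pi2-\gamma\right\}.\tag{2.3}$$

All our upper bounds come from the following search along rays.

**Algorithm RS:**

*Step 0.* Choose a finite set $\mathcal Z\subset e^\perp$ containing $0$.

*Step 1.* Evaluate $q(e+\sigma Z)$ for each $Z\in\mathcal Z$.

*Step 2.* Using homogeneity, maximize $\mathrm{Dec}$ on the feasible part of each ray $\{t(e+\sigma Z):t\ge0\}$.

*Step 3.* Return the best point found.

The choice $\mathcal Z=\{0\}$ gives the *Cauchy step*, whose decrease is $D(1,q(e))$.

## 3. The Decrease Obtained by Algorithm RS

In this section we prove the upper bounds. The first lemma shows that $q$ obeys the same two-point inequality as a quadratic form.

**Lemma 3.1.** *Let $f\in\mathcal F$ and $\psi(d)=(q(d)-m\|d\|^2)/r$. If $\langle d,v\rangle\ge0$, then*

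$$|\psi(d)-\psi(v)|\le\|d-v\|\,\|d+v\|.\tag{3.1}$$

*Proof.* For $t>0$, the map $G_t(x)=(\nabla f(tx)-\nabla f(0)-mtx)/(rt)$ is nonexpansive and fixes $0$. Moreover $\psi(d)=\limsup_{t\downarrow0}\langle G_t(d),d\rangle$. Assume $d\ne v$ and put

$$A=\|d-v\|,\quad B=\|d+v\|,\quad X=\|G_t(d)-G_t(v)\|,\quad Y=\|G_t(d)+G_t(v)\|.$$

Then $X\le A\le B$, and the parallelogram law gives $X^2+Y^2\le A^2+B^2$. Hence

$$\begin{aligned}2|\langle G_t(d),d\rangle-\langle G_t(v),v\rangle|&\le XB+YA\le\frac B{2A}(X^2+A^2)+\frac A{2B}(Y^2+B^2)\\&\le2AB+\Big(\frac B{2A}-\frac A{2B}\Big)(X^2-A^2)\le2AB.\end{aligned}$$

Taking upper limits gives (3.1). ∎

**Lemma 3.2.** *Let $f\in\mathcal F$ and $q(e)=\Lambda(\gamma)$ with $0\le\gamma\le\pi/2$. If a unit vector $v$ makes an angle $\theta\le\pi/2-\gamma$ with $e$, then $q(v)\ge\Lambda(\gamma+\theta)$.*

*Proof.* For $\theta=\pi/2-\gamma$ the claim is $q(v)\ge c_1$. Otherwise take $\gamma<\gamma'<\pi/2-\theta$, and put $s=\sin(2\gamma'+2\theta)/\sin2\gamma'>0$ and $d=\sqrt s\,e$. Then

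$$\begin{aligned}\|d-v\|^2\|d+v\|^2&=s^2+1-2s\cos2\theta\\&=[s\cos2\gamma'-\cos(2\gamma'+2\theta)]^2+[s\sin2\gamma'-\sin(2\gamma'+2\theta)]^2.\end{aligned}$$

The second bracket vanishes, and the first equals $\sin2\theta/\sin2\gamma'\ge0$. Since $\psi(d)\ge s\cos2\gamma'$, Lemma 3.1 gives $\psi(v)\ge\cos(2\gamma'+2\theta)$. Now let $\gamma'\downarrow\gamma$. ∎

Since $\mathrm{Dec}^*>0$, an exact solution can be written as $d^*=t^*(e+\sigma Y)$ with $t^*>0$ and $Y\perp e$.

**Lemma 3.3.** *Let $f\in\mathcal F$ and $\beta^*\le\beta_0<1$. Suppose some $Z\in\mathcal Z$ satisfies $\langle Z,Y-Z\rangle\ge0$ and*

$$1+2\langle Z,Y-Z\rangle+\|Y-Z\|^2\ge2\sqrt{R(1+\sigma^2\|Z\|^2)}\ \|Y-Z\|.\tag{3.2}$$

*Then the output of Algorithm RS satisfies (2.2).*

*Proof.* Put $d_1=\sqrt{\beta_0}(e+\sigma Z)$ and $d_2=e+\sigma Y$. Then $\langle d_1,d_2\rangle\ge0$. The left side of (3.2) equals $1+\|Y\|^2-\|Z\|^2$, and

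$$E:=\|d_2\|^2-\|d_1\|^2\ge\sigma^2(1+\|Y\|^2-\|Z\|^2)>0.$$

The Gram determinant $W=\|d_1\|^2\|d_2\|^2-\langle d_1,d_2\rangle^2$ is unchanged when $d_2$ is replaced by $d_2-d_1/\sqrt{\beta_0}=\sigma(Y-Z)$. By (3.2),

$$4W\le4\beta_0\sigma^2(1+\sigma^2\|Z\|^2)\|Y-Z\|^2\le\frac{\beta_0E^2}{\sigma^2R}=\frac{\beta^*E^2}{1-\beta^*}.$$

Thus $\|d_1-d_2\|\,\|d_1+d_2\|=\sqrt{E^2+4W}\le E/\rho$. Lemma 3.1 gives

$$q(d_1)-q(d_2)\le-mE+rE/\rho=0.$$

The point $d=\sqrt{\beta_0}\,t^*d_1$ lies on the ray of $Z$ and has $\|d\|\le\|d^*\|$. Finally,

$$\mathrm{Dec}(d)=\beta_0\big(t^*-\tfrac12t^{*2}q(d_1)\big)\ge\beta_0\mathrm{Dec}^*.\qquad∎$$

**Theorem 3.4.** *For every $f\in\mathcal F$ and $\Delta>0$, the Cauchy step satisfies (2.2) with $\beta_0=\beta_\Delta$. Moreover $\beta_\Delta\ge\beta^*$, with equality when $\Delta\ge1/c_1$.*

*Proof.* Write $q(e)=\Lambda(\gamma)$ with $0\le\gamma\le\pi/2$. Let $v$ be a unit vector at angle $\theta$ to $e$, and put $\theta'=\min\{\theta,\pi/2-\gamma\}$. Lemma 3.2 and $q(v)\ge c_1$ give

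$$\beta_\Delta D(\cos\theta,q(v))\le\beta_\Delta D(\cos\theta',\Lambda(\gamma+\theta'))\le D(1,\Lambda(\gamma)).$$

The last inequality is (2.3), extended to $\gamma\in\{0,\pi/2\}$ by continuity. Maximizing over $v$ proves the first claim.

For $\beta_0=\beta^*$ we have $R=1$, so $Z=0$ satisfies (3.2). Hence the Cauchy step always reaches $\beta^*$. Apply this to the quadratic with Hessian $c_1I+(c_2-c_1)ww^T$, where $w=\cos\gamma\,e-\sin\gamma\,u$ and $u\perp e$ is a unit vector. It has $q(\cos\theta\,e+\sin\theta\,u)=\Lambda(\gamma+\theta)$, so every ratio in (2.3) is at least $\beta^*$.

If $\Delta\ge1/c_1$, then $D(a,b)=a^2/(2b)$ for $0\le a\le1$ and $b\ge c_1$. For $\gamma=\pi/4$ and $\theta^*=\arctan\rho$, the ratio in (2.3) is therefore

$$\frac{\Lambda(\pi/4+\theta^*)}{m\cos^2\theta^*}=1+\rho^2-2\rho^2=\beta^*.\tag{3.3}$$

This proves the equality. ∎

**Theorem 3.5.** *Assume B1–B2. For $\beta^*<\beta_0<1$,*

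$$T_n(\beta_0)\le\min\left\{18R^{400N},\ \Big(\frac{5\kappa^{3/2}}{1-\beta_0}\Big)^N\right\}.$$

*Proof.* We use two choices of $\mathcal Z$.

*Case (a): a grid.* Put $\mu=\min\{\kappa,5R\}$. Let $\mathcal Z$ consist of the points of norm at most $2\sqrt R$ in a cubic lattice of $e^\perp$ with mesh $1/(2\sqrt{R\mu N})$.

If $\|Y\|\ge2\sqrt R$, then $Z=0$ satisfies (3.2). Otherwise round each coordinate of $Y$ towards zero. This gives $Z\in\mathcal Z$ with $\langle Z,Y-Z\rangle\ge0$ and $\|Y-Z\|\le1/(2\sqrt{R\mu})$. Since $4R\sigma^2\le(\kappa-1)^2/\kappa\le\kappa-1$ and $\sigma\le1$, we have $1+\sigma^2\|Z\|^2\le\mu$. So (3.2) holds again.

The lattice cubes centred at the points of $\mathcal Z$ lie in the ball of radius $\frac94\sqrt R$, and the unit ball of $\mathbb R^N$ has volume at most $(18/N)^{N/2}$. Hence $|\mathcal Z|\le(20R\sqrt\mu)^N$. As $R\le\kappa/(4(1-\beta_0))$, the second bound follows. If $R\ge1.01$, then $20\sqrt5R^{3/2}\le R^{400}$, and the first bound follows too.

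*Case (b): random points, for $R=1+\eta$ with $\eta\le0.01$.* Let $\mathcal Z$ consist of $0$ and $\lceil16\exp(16N\eta)\rceil$ independent points $Z=\frac12\sqrt\eta\,\omega$, with $\omega$ uniform on the unit sphere of $e^\perp$.

Suppose $Z=0$ violates (3.2). Then $\|Y\|>\sqrt R-\sqrt\eta\ge0.9$. If $\langle\omega,Y\rangle\ge2\sqrt\eta\,\|Y\|$, then $\langle Z,Y-Z\rangle\ge0.65\eta$, and

$$1+2\langle Z,Y-Z\rangle\ge(1+\eta)(1+\eta/4)\ge R(1+\sigma^2\|Z\|^2).$$

The inequality of arithmetic and geometric means now gives (3.2).

To bound the probability of this event, write $\omega=\xi/\|\xi\|$ with $\xi$ standard Gaussian and the first axis along $Y$. The event holds if $\sum_{i\ge2}\xi_i^2\le2N$ and $\xi_1\ge4\sqrt{N\eta}$. These two conditions are independent. The first has probability at least $1/2$ by Markov's inequality. Integrating the density over $[x,x+1]$ gives $\Pr(\xi_1\ge x)\ge\frac17\exp(-x^2)$ for $x\ge0$.

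Each point therefore succeeds with probability at least $\frac1{14}\exp(-16N\eta)$, and all of them fail with probability at most $\exp(-16/14)<1/3$. Finally, $|\mathcal Z|\le18\exp(16N\eta)\le18R^{17N}$. ∎

## 4. The Lower Bounds for All Algorithms

In this section we show that Theorems 3.4 and 3.5 are sharp. Let $\mathcal H$ be the class of convex functions $h$ on $\mathbb R^n$ with $1$-Lipschitz gradient, $h(0)=0$ and $\nabla h(0)=0$. For $h\in\mathcal H$ and nonempty $\mathcal G\subset\mathcal H$, put

$$S_h(d)=\sup_{t>0}\frac{\langle\nabla h(td),d\rangle}t,\qquad S_{\mathcal G}=\sup_{h\in\mathcal G}S_h.$$

The first lemma places the members of $\mathcal G$ at different scales of one function, by the standard device of logarithmic cutoffs.

**Lemma 4.1.** *Let $c,\varepsilon\in(0,1)$, $\bar c=c_1+(c_2-c_1)c$ and $f_0(x)=-\langle e,x\rangle+\frac{\bar c}2\|x\|^2$. For every nonempty $\mathcal G\subset\mathcal H$ and every $r_0>0$, there is $f\in\mathcal F$ such that $f(0)=0$, $\nabla f(0)=-e$, $f(x)=f_0(x)$ for $\|x\|\ge r_0$, and*

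$$q(d)=\bar c\|d\|^2+(1-\varepsilon)(c_2-c_1)\big(S_{\mathcal G}(d)-c\|d\|^2\big).\tag{4.1}$$

*Proof.* Each $S_h$ is continuous, so by Lindelöf's theorem a countable subfamily of $\mathcal G$ has the same supremum. List it as $h_1,h_2,\dots$, with every member repeated infinitely often.

Fix $L\ge1$, and construct a smooth partition of unity $(\chi_j)_{j\ge0}$ on $\mathbb R$ as follows. Let $\chi_0=1$ on $(-\infty,-\log r_0]$. Moving to the right, place two intervals for each $j=1,2,\dots$ in turn:

- a transition of length $jL$, on which $\chi_{j-1}+\chi_j=1$ and $|\chi_j'|,|\chi_j''|\le C/(jL)$;
- a plateau of length $2j$ with midpoint $s_j$, on which $\chi_j=1$.

Here and below $C$ denotes absolute constants. Put $r_j=\exp(-s_j)$ and $\tilde h_j(x)=r_j^2h_j(x/r_j)$ for $j\ge1$, and $\tilde h_0(x)=\frac c2\|x\|^2$. All $\tilde h_j$ lie in $\mathcal H$. Define

$$h(x)=\sum_{j\ge0}\chi_j(-\log\|x\|)\,\tilde h_j(x),\qquad h(0)=0.$$

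We have $0\le\tilde h_j(x)\le\|x\|^2/2$ and $\|\nabla\tilde h_j(x)\|\le\|x\|$. So on the $j$-th transition the product rule gives

$$\Big\|\nabla h-\sum_i\chi_i\nabla\tilde h_i\Big\|\le\frac{C\|x\|}{jL},\qquad\Big\|\nabla^2h-\sum_i\chi_i\nabla^2\tilde h_i\Big\|\le\frac C{jL},\tag{4.2}$$

the second almost everywhere. Hence $\nabla h(0)=0$, $\nabla h$ is Lipschitz, and $-\frac CLI\preceq\nabla^2h\preceq(1+\frac CL)I$ almost everywhere. If $C/L\le\varepsilon\min\{c,1-c\}$, then

$$f=f_0+(1-\varepsilon)(c_2-c_1)(h-\tilde h_0)$$

belongs to $\mathcal F$.

It remains to show that $h''_D(0;d)=S_{\mathcal G}(d)$ for $d\ne0$. The first estimate in (4.2) gives "$\le$". Conversely, fix $i\ge1$ and $t>0$, and let $j\to\infty$ through indices with $h_j=h_i$. For large $j$, the point $r_jtd$ lies inside the $j$-th plateau, so

$$\frac{\langle\nabla h(r_jtd),d\rangle}{r_jt}=\frac{\langle\nabla h_i(td),d\rangle}t.$$

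This gives "$\ge$". ∎

**Lemma 4.2.** *Fix $c,\varepsilon,\Delta$ and $\beta_0$. Let $\mathcal G_\omega\subset\mathcal H$ and $V_\omega\subset\mathbb R^n$ depend on a random parameter $\omega$, with $\{(\omega,d):d\in V_\omega\}$ measurable. Let $q_\omega$ be given by (4.1). Suppose that*

1. *$q_\omega=q_0$ on $V_\omega$, where $q_0$ does not depend on $\omega$;*
2. *no feasible $d\in V_\omega$ satisfies (2.2) for the model $q_\omega$;*
3. *$\Pr(d\notin V_\omega)\le p$ for every fixed $d$.*

*Then $T_n(\beta_0,\Delta)+1\ge2/(3p)$.*

*Proof.* Take an algorithm with $T$ evaluations and success probability at least $2/3$. Run it with the fictitious answers $(f_0(x),\nabla f_0(x),\bar c\|d\|^2)$ for $x\ne0$, and $(0,-e,q_0(d))$ for $x=0$. If its behaviour on these answers is undefined, let it return $0$. This run depends only on its random seed.

Given $\nu>0$, choose $r_0$ so small that, with probability at least $1-\nu$, no evaluation point satisfies $0<\|x\|\le r_0$. Draw $\omega$ independently. With probability at least $1-\nu-(T+1)p$, this event holds and all the evaluated directions and the output lie in $V_\omega$. The same bound then holds over the seed alone for some fixed $\omega$.

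Let $f$ be given by Lemma 4.1 for this $\omega$ and $r_0$. On the event just described, the true run on $f$ coincides with the fictitious run, and it fails. Thus $1-\nu-(T+1)p\le1/3$. Let $\nu\downarrow0$. ∎

The function $\frac12\langle w,x\rangle_+^2$ has $S_h(x)=\langle w,x\rangle_+^2$. For unit vectors $w$ and $x$, this is at most $\cos^2\gamma$ outside the cap of angular radius $\gamma$ about $w$. The next lemma raises the value to exactly $\cos^2\gamma$ at one direction outside the cap, without exceeding that level anywhere outside the cap.

**Lemma 4.3.** *Let $0<\gamma<\pi/2$ and $c=\cos^2\gamma$. Let $0\le\zeta<\pi/2-\gamma$ satisfy $\cos(\gamma+\zeta)\ge\frac12\cos\gamma$. Let $w,w'$ be orthonormal and $d=\cos(\gamma+\zeta)w+\sin(\gamma+\zeta)w'$. Then there is $h\in\mathcal H$ such that*

- *(i) $S_h(d)\ge c$;*
- *(ii) $S_h(x)\le c\|x\|^2$ whenever $\langle w,x\rangle\le\|x\|\cos\gamma$;*
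- *(iii) $S_h(x)\le(\langle w,x\rangle+4\zeta\|x\|)_+^2$ for all $x$.*

*Proof.* Put

$$z=\frac{\sin^2\gamma}{\sin(\gamma+\zeta)}\,w',\qquad\Gamma(p)=\langle p,p+z\rangle-c\|p+z\|^2,$$

$$\mathcal K=\{\alpha w+\alpha'w':\alpha\ge0,\ 0\le\alpha'\le4\zeta\alpha\},\qquad\mathcal C=\{p\in\mathcal K:\Gamma(p)\le0\}.$$

The quadratic $\Gamma$ is strictly convex and $\Gamma(0)<0$. So $\mathcal C$ is compact and convex, and it contains $0$. Define

$$h(x)=\max_{p\in\mathcal C}\Big(\langle p,x-z\rangle-\tfrac12\|p\|^2\Big).$$

This function is convex, and $\nabla h(x)$ is the projection of $x-z$ onto $\mathcal C$. Since $\langle p,z\rangle\ge0$ on $\mathcal C$, we have $h(0)=0$ and $\nabla h(0)=0$. Thus $h\in\mathcal H$.

Let $\bar p=d-z$. Since $\langle z,d\rangle=1-c$, we have $\langle\bar p,d\rangle=c$ and $\Gamma(\bar p)=0$. Also

$$0\le\langle\bar p,w'\rangle=\frac{\sin^2(\gamma+\zeta)-\sin^2\gamma}{\sin(\gamma+\zeta)}\le2\zeta\cos\gamma\le4\zeta\langle\bar p,w\rangle.$$

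So $\bar p\in\mathcal C$ and $\nabla h(d)=\bar p$, which proves (i).

The conditions and bounds in (ii) and (iii) are homogeneous in $x$. It is therefore enough to prove them with $\langle p,x\rangle$ in place of $S_h(x)$, where $p=\nabla h(x)$. We may assume $p\ne0$, and we put $\hat p=p/\|p\|$. The projection inequality at $0\in\mathcal C$ gives $\|p\|^2\le\langle p,x-z\rangle\le\langle p,x\rangle$. Hence

$$\langle p,x\rangle\le\langle\hat p,x\rangle_+^2.$$

Since $\|\hat p-w\|\le4\zeta$, this proves (iii). It also proves (ii) when $\hat p=w$.

Suppose finally that $\hat p\ne w$, so that $\langle p,w'\rangle>0$. The vector $y=x-z-p$ is normal to $\mathcal C$ at $p$. Since $0\in\mathcal K$ and $\Gamma(0)<0$, we can write

$$y=\nu+\lambda\nabla\Gamma(p),\qquad\lambda\ge0,\qquad\lambda\Gamma(p)=0,$$

with $\nu$ normal to $\mathcal K$ at $p$. As $\mathcal K$ is a cone, $\langle\nu,p\rangle=0$. As $p-sz\in\mathcal K$ for small $s>0$, $\langle\nu,z\rangle\ge0$.

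Put $k=(1-2c)p-2cz$, so that $\langle k,\nu\rangle\le0$. We have $\nabla\Gamma(p)=2(1-c)p+(1-2c)z$, and expanding gives the two identities

$$\langle k,\nabla\Gamma(p)\rangle=2(1-2c)\Gamma(p)-\langle p,z\rangle,$$

$$\langle p,x\rangle-c\|x\|^2=\Gamma(p)+\langle k,y\rangle-c\|y\|^2.$$

By the first, $\langle k,y\rangle\le-\lambda\langle p,z\rangle\le0$. By the second, $\langle p,x\rangle\le c\|x\|^2$. This proves (ii). ∎

For a unit vector $u\perp e$ and $0<\delta\le1/3$, define the cone

$$V_u=\{s(\cos\phi\,\bar x+\sin\phi\,u):\ s\ge0,\ \bar x\perp u,\ \|\bar x\|=1,\ |\phi|\le\delta\|\bar x-e\|+\delta^2\}.$$

It is a band around $u^\perp$ whose half-width shrinks to $\delta^2$ at $e$. This is why the loss in the next lemma is of order $\delta^2$, as the sharp exponent requires.

**Lemma 4.4.** *Let $0<\gamma<\pi/2$ and $c=\cos^2\gamma$. There are $\delta_0,B>0$, depending only on $\gamma$, with the following property. For $0<\delta\le\delta_0$ and every unit vector $u\perp e$, there is $\mathcal G_u\subset\mathcal H$ such that $S_{\mathcal G_u}(x)=c\|x\|^2$ on $V_u$, and*

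$$S_{\mathcal G_u}(\cos\theta\,e+\sin\theta\,u)\le\big(\cos(\gamma+\theta)+B\delta^2\big)_+^2\quad\text{whenever }\cos\theta\ge\tfrac12\sin\gamma.\tag{4.3}$$

*Proof.* Put $K=2/(\sin\gamma\cos\gamma)\ge4$ and $B=42K^3$. Choose $\delta_0\le1/3$ so that

$$\gamma+6K\delta_0<\pi/2,\qquad\cos(3\delta_0)\cos(\gamma+6K\delta_0)\ge\tfrac12\cos\gamma.$$

Fix a unit vector $d=\cos\phi_0\,\bar d+\sin\phi_0\,u$ of $V_u$, written as in the definition. Put

$$\xi(\phi)=\cos\phi\,\bar d+\sin\phi\,u,\qquad\tau=\|\bar d-e\|,\qquad\eta=K(\delta\tau+\delta^2)\le3K\delta.$$

Apply Lemma 4.3 with $w=\xi(-\gamma-\eta)$, $w'=\xi(\pi/2-\gamma-\eta)$ and $\zeta=\eta+\phi_0\in[0,2\eta]$. Call the resulting function $h_d$, and let $\mathcal G_u$ be the set of all $h_d$.

Take any unit vector $x=\cos\phi\,\bar x+\sin\phi\,u$ of $V_u$, and put $b=\|\bar x-\bar d\|$. Then $|\phi|\le3\delta$ and $|\phi|\le\delta\tau+\delta^2+\delta b$. Using $\cos(\gamma+\eta)\le\cos\gamma-\eta\sin\gamma$, we obtain

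$$\begin{aligned}\langle w,x\rangle&=\cos(\gamma+\eta+\phi)-\tfrac12b^2\cos\phi\cos(\gamma+\eta)\\&\le\cos\gamma-\eta\sin\gamma+\delta\tau+\delta^2+\delta b-\tfrac14b^2\cos\gamma\\&\le\cos\gamma-\eta\sin\gamma+\delta\tau+\delta^2+\frac{\delta^2}{\cos\gamma}\le\cos\gamma.\end{aligned}$$

By (ii), every $S_{h_d}$ is at most $c\|\cdot\|^2$ on $V_u$. By (i), it attains this bound at $d$. The first claim follows.

Now let $v=\cos\theta\,e+\sin\theta\,u$ with $\cos\theta\ge\frac12\sin\gamma$. Then

$$\begin{aligned}\langle w,v\rangle+4\zeta&\le\langle\xi(-\gamma),v\rangle+9\eta=\cos(\gamma+\theta)-\tfrac12\tau^2\cos\gamma\cos\theta+9\eta\\&\le\cos(\gamma+\theta)-\frac{\tau^2}{2K}+9K\delta\tau+9K\delta^2\le\cos(\gamma+\theta)+B\delta^2.\end{aligned}$$

By (iii), this gives (4.3). ∎

For $\beta_0$ close to $1$ we need a narrow well. Let $F(s)=2-s$ for $s\le1$ and $F(s)=\frac14(3-s)_+^2$ for $s\ge1$. This function has a Lipschitz derivative, and $F(s)\ge\max\{0,2-s\}$.

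**Lemma 4.5.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\ell=\rho/(2C_0)$, $0<\alpha\le\ell/2$, and $y_0\in e^\perp$ with $\|y_0\|\le\ell/2$. For $y\in e^\perp$, put $F_\ell(y)=F(\|y\|^2/\ell^2)$ and $b(y)=(1-\|y-y_0\|^2/\alpha^2)_+^2$. Then some $h\in\mathcal H$ satisfies $S_h(d)=\frac12\|d\|^2$ for $\langle e,d\rangle\le0$, and*

$$S_h(e+y)=\tfrac12(1+\|y\|^2)+\big(\ell^2F_\ell(y)-\ell\alpha b(y)\big)/\rho.$$

*Proof.* For $k\ge1$, let $\Omega_k(s)=(2\cos ks+k\sin ks)/(k^2+4)$. Then $2\Omega_k+\Omega_k'=\cos ks$, and $|\Omega_k^{(i)}|\le k^{i-1}$ for $i=0,1,2$. Let $\varphi$ be a function on $e^\perp$ that has a Lipschitz gradient and vanishes outside the unit ball. For $x=se+y$, define

$$H_{\varphi,k}(x)=s^2\varphi(y/s)\,\Omega_k(\log s)\quad(s>0),\qquad H_{\varphi,k}(x)=0\quad(s\le0).$$

On its support $\|y\|\le s$. By the product rule, its gradient is Lipschitz with constant at most

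$$C\big(k\|\varphi\|_\infty+\|\nabla\varphi\|_\infty+\mathrm{Lip}(\nabla\varphi)/k\big).\tag{4.4}$$

Differentiation along rays gives $\langle\nabla H_{\varphi,k}(x),x\rangle=s^2\varphi(y/s)\cos(k\log s)$ for $s>0$.

Take $\varphi_1=(\ell^2-\ell\alpha)F_\ell$ with $k_1=1/\ell$, and $\varphi_2=\ell\alpha(F_\ell-b)$ with $k_2=1/\alpha$. Both functions vanish outside the unit ball. Both are nonnegative, because $F_\ell\ge1$ on the support of $b$. For both, (4.4) is at most an absolute multiple of $\ell$.

So $H=H_{\varphi_1,k_1}+H_{\varphi_2,k_2}$ has a $C_0\ell$-Lipschitz gradient for all $\alpha\le\ell/2$ and $\ell\le1/2$, with an absolute constant $C_0\ge1$. For $\ell=\rho/(2C_0)$, the function $h=\frac14\|\cdot\|^2+H/\rho$ lies in $\mathcal H$. Both cosines equal $1$ at $s=1$, which gives the stated value of $S_h$. ∎

**Theorem 4.6.** *Assume B1–B2.*

*(a) For every $\Delta>0$ and $\beta_\Delta<\beta_0\le1$, there is $a_1>0$, independent of $n$, such that*

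$$T_n(\beta_0,\Delta)+1\ge\tfrac13\exp(a_1N).$$

*Moreover, there is an absolute constant $a\in(0,1]$ such that, for $\Delta\ge1/c_1$ and $\beta^*<\beta_0<1$:*

$$\text{(b)}\qquad T_n(\beta_0,\Delta)+1\ge\frac13\exp\Big(aN\Big(1-\frac{\beta^*}{\beta_0}\Big)\Big);$$

$$\text{(c)}\qquad T_n(\beta_0,\Delta)+1\ge\frac23\Big(a\,\frac{1-\beta^*}{1-\beta_0}\Big)^N.$$

*Proof.* For (a) and (b), take $u$ uniform on the unit sphere of $e^\perp$. We first bound the probability that a fixed unit vector $x$ lies outside $V_u$.

Let $y$ be the projection of $x$ onto $e^\perp$, and suppose $|\langle u,y\rangle|\le\delta\|y\|/2$. Write $x=\cos\phi\,\bar x+\sin\phi\,u$, with $|\phi|<\pi/2$ and $\bar x\perp u$ a unit vector. Then

$$\sin^2\phi\le\tfrac14\delta^2\big(\cos^2\phi\,\|\bar x-e\|^2+\sin^2\phi\big).$$

So $|\phi|\le|\tan\phi|\le\delta\|\bar x-e\|$, and $x$ is interior to $V_u$. For $0\le s<1$, the cap $\{u_1\ge s\}$ of the unit sphere in $\mathbb R^N$ has normalized measure at most $\exp(-Ns^2/2)$, see [1, Lemma 2.2]. Therefore

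$$\Pr(x\notin V_u)\le2\exp(-N\delta^2/8).$$

Let $q_u$ be the model (4.1) for the family $\mathcal G_u$ of Lemma 4.4, so that $\bar c=\Lambda(\gamma)$. On $V_u$ we have $q_u=\Lambda(\gamma)\|\cdot\|^2$. Hence every feasible $d\in V_u$ has $\mathrm{Dec}(d)\le D(1,\Lambda(\gamma))$. On the other hand, if $\cos\theta\ge\frac12\sin\gamma$, then (4.3) gives $\mathrm{Dec}^*\ge D(\cos\theta,Q)$, where

$$Q=\varepsilon\Lambda(\gamma)+(1-\varepsilon)\Big[c_1+(c_2-c_1)\big(\cos(\gamma+\theta)+B\delta^2\big)_+^2\Big].$$

By Lemma 4.2,

$$D(1,\Lambda(\gamma))<\beta_0D(\cos\theta,Q)\quad\Longrightarrow\quad T_n(\beta_0,\Delta)+1\ge\tfrac13\exp(N\delta^2/8).\tag{4.5}$$

*Case (a).* Choose $\gamma,\theta$ in (2.3) whose ratio is less than $\beta_0$. Then $\cos\theta\ge\sin\gamma$. As $\varepsilon,\delta\to0$ we have $Q\to\Lambda(\gamma+\theta)$. So (4.5) applies for some $\varepsilon,\delta>0$ independent of $n$.

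*Case (b).* Take $\gamma=\pi/4$, so that $\delta_0$ and $B$ are absolute. Put

$$\chi=1-\frac{\beta^*}{\beta_0},\qquad\delta^2=\chi\min\Big\{\delta_0^2,\frac1{12B}\Big\},\qquad\theta=\theta^*+2B\delta^2,$$

where $\theta^*=\arctan\rho<\pi/4$. Then $\theta\le\pi/4+1/6$, so $\cos\theta\ge\frac12\sin\gamma$. The sine is at least $1/2$ on $[\gamma+\theta^*,\gamma+\theta]$, and $\cos\theta^*>2/3$. Hence

$$\cos(\gamma+\theta)+B\delta^2\le\cos(\gamma+\theta^*),\qquad\cos\theta\ge(1-3B\delta^2)\cos\theta^*.$$

With (3.3), this gives

$$\lim_{\varepsilon\downarrow0}\frac{D(1,m)}{D(\cos\theta,Q)}\le\frac{\Lambda(\gamma+\theta^*)}{m\cos^2\theta}\le\frac{\beta^*}{1-6B\delta^2}<\frac{\beta^*}{1-\chi}=\beta_0.$$

So (4.5) applies for small $\varepsilon$, and (b) follows.

*Case (c).* Take $\ell$ from Lemma 4.5 and put $\alpha=2(1-\beta_0)/\ell$. Since $\ell^2=(1-\beta^*)/(4C_0^2)$, it suffices to prove

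$$T_n(\beta_0,\Delta)+1\ge\tfrac23\big(\ell/(2\alpha)\big)^N.\tag{4.6}$$

This is trivial if $\alpha>\ell/2$. Otherwise take $y_0$ uniform in the ball of radius $\ell/2$ in $e^\perp$. Use (4.1) with $c=\varepsilon=1/2$ and the single function of Lemma 4.5. Then $q(d)=m\|d\|^2$ for $\langle e,d\rangle\le0$, and

$$q(e+y)=m\big(1+\|y\|^2+\ell^2F_\ell(y)-\ell\alpha b(y)\big).$$

Let $V$ be the complement of $\{s(e+y):s>0,\ y\perp e,\ \|y-y_0\|\le\alpha\}$. On $V$ the model agrees with the one obtained by deleting the term in $b$, which does not depend on $y_0$. A fixed vector lies outside $V$ with probability at most $(2\alpha/\ell)^N$.

The maximal decrease along $e+y$ is $1/(2q(e+y))$, and it is attained within the trust region because $\Delta\ge1/c_1$. Also $\|y\|^2+\ell^2F_\ell(y)\ge2\ell^2$, with equality at $y_0$. Thus every feasible $d\in V$ satisfies

$$\frac{\mathrm{Dec}(d)}{\mathrm{Dec}^*}\le\frac{1+2\ell^2-\ell\alpha}{1+2\ell^2}<1-\frac{\ell\alpha}2=\beta_0.$$

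Lemma 4.2 gives (4.6). ∎

**Corollary 4.7.** *Assume B1–B2. If $\beta_0\le\beta^*$, then $T_n(\beta_0)\le1$. There is $a_\kappa>0$, depending only on $\kappa$, such that for all $n\ge2$ and $\beta^*<\beta_0<1$,*

$$\tfrac13R^{a_\kappa(n-1)}-1\le T_n(\beta_0)\le18R^{400(n-1)}.$$

*Proof.* The upper bounds are Theorems 3.4 and 3.5. Put $R_0=(a\beta^*)^{-2}$. If $R\ge R_0$, then

$$a\,\frac{1-\beta^*}{1-\beta_0}\ge a\beta^*R\ge\sqrt R,$$

and Theorem 4.6(c) applies. If $R\le R_0$, then

$$1-\frac{\beta^*}{\beta_0}=(1-\beta^*)\Big(1-\frac1R\Big)\ge\frac{1-\beta^*}{R_0}\log R,$$

and Theorem 4.6(b) applies. ∎

**Remark 4.8.** Fix $\kappa$. By Corollary 4.7, a budget of $n^j$ evaluations, with $j>0$ fixed, guarantees a best fraction of $\beta^*+\Theta((\log n)/n)$ as $n\to\infty$. For fixed $n$, Theorems 3.5 and 4.6(c) show that $T_n(\beta_0)$ has exact order $(1-\beta_0)^{-(n-1)}$ as $\beta_0\to1$. In particular, no finite budget guarantees the value $\beta_0=1$ allowed in [11], even for $n=2$. When $f$ is twice differentiable at $x_k$, by contrast, $n(n+1)/2$ evaluations determine the whole model.

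**Remark 4.9.** In the proofs, the true and fictitious answers agree on neighbourhoods of the evaluated nonzero points and directions. The lower bounds therefore persist if an evaluation also returns any local derivative information about $f$ at $x\ne x_k$, or about $\Phi_k$ at $d\ne0$. They do not cover an oracle that returns a generalized Hessian of $f$ at $x_k$.

**Remark 4.10.** The lower bounds concern condition (2.2) at one iterate, which may be the starting point of Algorithm NTR. They do not say that minimizing $f\in\mathcal F$ is hard. They show that, on this class and in the model B2, the step required in [9, 11] can be found for all radii with subexponentially many evaluations if and only if $\beta_0\le4c_1c_2/(c_1+c_2)^2$.
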